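\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\OT}{\mathsf{OT}}
\newcommand{\KL}{\mathsf{D}_{\mathsf{KL}}}
\newcommand{\Rc}{\mathsf{R}^{\mathrm{cost}}}
\newcommand{\Rp}{\mathsf{R}^{\mathrm{plan}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Entropic Optimal Transport with Unbounded Supports]{Dimension-Free Neural Estimation of Entropic Optimal Transport with Unbounded Supports}
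\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Entropic optimal transport (EOT) between distributions on a fixed ball can be estimated at parametric rates, with constants that do not depend on the dimension. The guarantees of Wang and Goldfeld for neural estimation of EOT also assume compact supports, and they asked for sharp rates without this assumption. We study which rates are then attainable uniformly in the dimension, for the quadratic cost and a fixed regularization parameter $\eps$. For distributions with finite fourth moments, we bound the errors of a log-sum-exp network with clipped inputs by a single tail functional. Over a general family of moment classes, minimax lower bounds match these bounds up to constants for the plan, and up to replacing the sample size $n$ by $n\log n$ for the cost. Two phase transitions result. If the means and the moments $\EE\exp(\|X-\EE X\|^2/\sigma^2)$ are bounded, the dimension-free minimax rate for the plan in Kullback--Leibler divergence is $n^{-\min\{1,\eps/\sigma^2\}}$, and the cost can be estimated at rate $n^{-1/2}$ uniformly in the dimension if and only if $\eps\ge\sigma^2/2$. For $\eps<\sigma^2$, the rate $n^{-1}$ for the plan fails even on the real line. The upper bounds come from a deterministic leave-one-out inequality for Sinkhorn scaling.
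\end{abstract}

\maketitle

\section{Introduction}

Entropic optimal transport (EOT) compares two probability measures $\mu,\nu$ on $\RR^d$ through the value and the minimizer of
\begin{equation}\label{eq:EOT}
\OT^\eps(\mu,\nu)\coloneqq\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\eps\KL(\pi\|\mu\otimes\nu),\qquad c(x,y)=\tfrac12\|x-y\|^2 .
\end{equation}
Here $\Pi(\mu,\nu)$ denotes the couplings of $\mu$ and $\nu$, $\KL$ is the Kullback--Leibler (KL) divergence, and $\eps>0$. The penalty makes the problem solvable by Sinkhorn's algorithm \cite{Cut13}, and it allows the value to be estimated from $n$ samples at rate $n^{-1/2}$ in every fixed dimension \cite{GCB19,MN19}. For high-dimensional data, however, the constant in front of this rate matters as much as the exponent. The known constants for sub-Gaussian distributions grow at least exponentially with $d$ \cite{MN19}. Rigollet and Stromme \cite{RS25} removed the dimension altogether, and obtained the faster rate $n^{-1}$ for the bias and the squared error of the plan's density, but only for bounded supports.

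The same restriction appears in neural estimation. Wang and Goldfeld \cite{WG24} proposed a neural estimator (NE) that maximizes the empirical semi-dual of \eqref{eq:EOT} over a neural network (NN), and bounded its error for the cost and the plan when the supports are compact. Their experiments on Gaussians showed a parametric rate in all dimensions up to $128$. They observed that the available truncation argument would give suboptimal bounds, and posed sharp rates for unbounded supports as an open problem.

This paper addresses the problem in its dimension-free form. We find that the parametric rates do not always survive. They hold under a Gaussian moment condition on the norm whose scale is tied to $\eps$ by an exact constant, and beyond that constant no estimator attains them.

\subsection{Contributions}

The errors are governed by one functional of the tails. With $X\sim\mu$ and $Y\sim\nu$, set
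\begin{equation}\label{eq:Psi}
\Psi_n\coloneqq\EE\log\Big(1+\tfrac1n e^{\|X-\EE X\|^2/\eps}\Big)+\EE\log\Big(1+\tfrac1n e^{\|Y-\EE Y\|^2/\eps}\Big).
\end{equation}
We show that a log-sum-exp NN with $k$ neurons and clipped inputs estimates the cost with error $O(\Psi_{n\wedge k}+n^{-1/2})$ (Theorem~\ref{thm:cost}). The bound with $k=n$ also covers the plug-in estimator, and the ReLU estimator of \cite{WG24} when it has at least $n$ neurons and unrestricted weights. A specific NN from our class, with $k\le n/2$, estimates the plan with KL error $O(\Psi_k)$ (Theorem~\ref{thm:plan}). The constants depend only on $\eps$ and the fourth moments.

We then prove minimax lower bounds over a general family of moment classes (Theorem~\ref{thm:minimax}). Table~\ref{tab:rates} lists the resulting rates. For the plan they are exact up to constants in all cases. For the cost they are exact except in the third row, where a logarithmic factor remains.

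\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
Bounded moment & Range & Plan & Cost\\
\midrule
$\EE e^{\lambda Z}$ & $\lambda\ge1$ & $n^{-1}$ & $n^{-1/2}$\\
$\EE e^{\lambda Z}$ & $\frac12\le\lambda<1$ & $n^{-\lambda}$ & $n^{-1/2}$\\
$\EE e^{\lambda Z}$ & $0<\lambda<\frac12$ & $n^{-\lambda}$ & between $(n\log n)^{-\lambda}$ and $n^{-\lambda}$\\
$\EE e^{\lambda Z^\theta}$ & $\lambda>0,\ 0<\theta<1$ & $(\log n)^{1-\theta}e^{-\lambda(\log n)^\theta}$ & as for the plan\\
$\EE(1+Z)^q$ & $q\ge2$ & $(\log n)^{1-q}$ & as for the plan\\
\bottomrule
\end{tabular}
\medskip
\caption{Minimax rates in the worst case over the dimension. Both marginals have bounded means and satisfy the moment bound, with $Z=\|X-\EE X\|^2/\eps$.}
\label{tab:rates}
\end{table}

The thresholds $\lambda=\frac12$ and $\lambda=1$ cannot be found by truncating at radius $R$ and applying a bound of the form $e^{CR^2/\eps}/n$. One needs the exact constant $C=1$, and one needs the exponential to be averaged over the distribution rather than maximized over its support. Our main tool, Proposition~\ref{prop:loo}, achieves both. It bounds the effect of deleting one row and one column from a Sinkhorn matrix, and it controls the bias of the cost and the out-of-sample error of the plan at the same time.

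\subsection{Related Literature}

Parametric rates for the EOT cost were proved in \cite{GCB19} for compact supports and in \cite{MN19} for sub-Gaussian distributions. The work \cite{BGLN23} gave a central limit theorem for sub-Gaussian distributions and $n^{-1}$ rates for compact supports. These results are for fixed $d$, and \cite{Str23,GH24} replace $d$ by an intrinsic dimension. The closest predecessor of our upper bounds is \cite{RS25}, whose proof uses the uniform strong concavity that the dual problem has when the cost is bounded. Recent work treats general regularizers with bounded costs \cite{GNS26}, minimax rates on a bounded domain \cite{Min26}, and dimension-free rates when one marginal is discrete and the other sub-Gaussian \cite{GM26}. The extended version \cite{WG26} of \cite{WG24} retains compact supports, and truncation for NEs of $f$-divergences appears in \cite{SG22}. We know of no earlier dimension-free minimax rates for two unbounded marginals.

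Several of our ingredients are borrowed. Log-sum-exp NNs were studied in \cite{CGP20}, and EOT potentials have been represented in this form in \cite{MP20,PN21}. Bounding potentials by Jensen's inequality follows \cite{MN19}. Deriving risk bounds from leave-one-out stability is a standard method in learning theory \cite{BE02,KL15}; what is new here is the stability estimate itself. Our lower bounds use the methods of Le Cam and Assouad \cite{Tsy09}. The one for the cost also uses the moment-matching priors of Wu and Yang \cite{WY19} (see also \cite{VV11}), and is related to the reduction from total variation estimation in \cite{NR22}.

\section{Background and Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product. The mean of $\mu$ is $m_\mu$, and $\Var(\mu)\coloneqq\int\|x-m_\mu\|^2d\mu$. We set $(f\oplus g)(x,y)=f(x)+g(y)$, $a\vee b=\max\{a,b\}$, $a\wedge b=\min\{a,b\}$, and $a_+=a\vee0$. The letter $C$ denotes a universal constant whose value may change from line to line. The symbols $\lesssim_x$ and $\asymp_x$ hide constants that depend only on $x$. No constant in this paper depends on $d$.

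The samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ are all independent, and $\hat\mu_n,\hat\nu_n$ are their empirical measures.

\subsection{Entropic Optimal Transport}

We recall the standard duality theory; see \cite{Nut22}. Let $\mu,\nu$ have finite second moments. For $f\in L^1(\mu)$ and $g\in L^1(\nu)$, the dual and semi-dual objectives are
\[
D_{\mu,\nu}(f,g)\coloneqq\int f\,d\mu+\int g\,d\nu-\eps\int e^{\frac{f\oplus g-c}{\eps}}d\mu\otimes\nu+\eps,\qquad
\Gamma_{\mu,\nu}(f)\coloneqq\int f\,d\mu+\int f^{c,\eps}d\nu,
\]
where $f^{c,\eps}(y)\coloneqq-\eps\log\int e^{(f(x)-c(x,y))/\eps}d\mu(x)$. The functional $\Gamma_{\mu,\nu}$ is concave, and
\begin{equation}\label{eq:weak}
D_{\mu,\nu}(f,g)\le\Gamma_{\mu,\nu}(f)\le\OT^\eps(\mu,\nu).
\end{equation}
Equality holds for a pair of integrable \emph{potentials} $(\varphi,\psi)$, and $\varphi\oplus\psi$ is almost everywhere unique. The optimal plan $\pi_\star$ has density $p=e^{(\varphi\oplus\psi-c)/\eps}$ with respect to $\mu\otimes\nu$. Thus, almost everywhere,
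\begin{equation}\label{eq:schrodinger}
\int p(x,\cdot)\,d\nu=1,\qquad\int p(\cdot,y)\,d\mu=1,
\end{equation}
and $\OT^\eps(\mu,\nu)=\int\varphi\,d\mu+\int\psi\,d\nu$. When $\mu$ and $\nu$ are finitely supported, we always extend $\varphi$, $\psi$ and $p$ so that \eqref{eq:schrodinger} holds for all $x,y\in\RR^d$.

As in \cite{WG24}, a function $f$ induces the plan $d\pi_f\coloneqq e^{(f\oplus f^{c,\eps}-c)/\eps}d\mu\otimes\nu$, and we measure its quality by $\KL(\pi_\star\|\pi_f)$. Integrating the log-ratio of the two densities gives the identity \cite{MKK24,WG24}
\begin{equation}\label{eq:KLgap}
\eps\KL(\pi_\star\|\pi_f)=\OT^\eps(\mu,\nu)-\Gamma_{\mu,\nu}(f).
\end{equation}
It holds whenever $f^{c,\eps}\in L^1(\nu)$, in particular when $f$ is the sum of a bounded and a linear function.

\section{Neural Estimation of EOT Cost and Plan}

We define the estimators, state their error bounds, and then turn to optimality. The proofs are in the appendices.

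\subsection{EOT Neural Estimator}

Let $T_k$ be the Euclidean projection onto the centered ball of radius $R_k\coloneqq\sqrt{\eps\log(k+1)}$. Our NNs clip their input with $T_k$, pass it through $k$ Gaussian units, and take a logarithm:
\begin{equation}\label{eq:class}
\cG_k\coloneqq\bigg\{x\mapsto\ip{w_0}{x}-\eps\log\sum_{j=1}^k\exp\Big(\frac{b_j-\frac12\|T_k(x-m)-w_j\|^2}{\eps}\Big)\bigg\},
\end{equation}
with parameters $m,w_0,\dots,w_k\in\RR^d$ and $b_1,\dots,b_k\in\RR$. The cost NE maximizes the objective of \cite{WG24} over this class:
\begin{equation}\label{eq:NE}
\widehat\OT^{\,\eps}_k\coloneqq\sup_{f\in\cG_k}\Gamma_{\hat\mu_n,\hat\nu_n}(f).
\end{equation}

The error of a plan also depends on the values of the NN away from the data, so for the plan we specify which NN is used. Let $1\le k\le n/2$, and let $\bar X,\bar Y$ be the averages of the samples with indices $k+1,\dots,n$. Let $(\hat\varphi,\hat\psi)$ be potentials between the empirical measures of $(T_k(X_i-\bar X))_{i\le k}$ and $(T_k(Y_j-\bar Y))_{j\le k}$. Set
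\begin{equation}\label{eq:fhat}
\hat f_k(x)\coloneqq\ip{\bar X-\bar Y}{x}+\hat\varphi\big(T_k(x-\bar X)\big).
\end{equation}
By \eqref{eq:schrodinger}, $\hat f_k$ belongs to $\cG_k$. Its hidden weights are the clipped $Y$-samples, and its biases solve a $k\times k$ Sinkhorn problem.

\subsection{Performance Guarantees}

The functional $\Psi_n$ from \eqref{eq:Psi} is at least $1/n$, and it decreases to zero whenever the second moments are finite. Our first result says that the NE equals a sum of two sample means, up to a remainder of order $\Psi_{n\wedge k}$.

\begin{theorem}[EOT cost neural estimation]\label{thm:cost}
Let $\mu,\nu$ have finite second moments and potentials $(\varphi,\psi)$, and set $V=(\Var(\mu)+\Var(\nu))/\eps$. For all $n\ge2$ and $k\ge1$,
\begin{equation}\label{eq:linear}
\EE\Big|\widehat\OT^{\,\eps}_k-\int\varphi\,d\hat\mu_n-\int\psi\,d\hat\nu_n\Big|\le e^{C(1+V)}\,\eps\,\Psi_{n\wedge k}.
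\end{equation}
If in addition $\EE\|X\|^4+\EE\|Y\|^4\le M\eps^2$, then
\begin{equation}\label{eq:cost}
\EE\big|\widehat\OT^{\,\eps}_k-\OT^\eps(\mu,\nu)\big|\lesssim_M\eps\big(\Psi_{n\wedge k}+n^{-1/2}\big).
\end{equation}
Both bounds hold for the plug-in estimator $\OT^\eps(\hat\mu_n,\hat\nu_n)$, with $\Psi_n$ in place of $\Psi_{n\wedge k}$.
\end{theorem}

Theorem~\ref{thm:cost} is proved in Appendix~\ref{app:cost}. We apply the leave-one-out inequality twice. With $n$ points it bounds the bias of the plug-in estimator, and with $k+1$ points it produces a NN whose approximation error is $O(\Psi_k)$.

\begin{remark}[ReLU networks]
A shallow ReLU NN with $k\ge n$ neurons and unrestricted weights can interpolate any function on $X_1,\dots,X_n$: project onto a line that separates the distinct points, and interpolate piecewise linearly. The corresponding NE therefore equals the plug-in estimator, and Theorem~\ref{thm:cost} applies to it. We make no claim about narrower ReLU NNs or bounded weights.
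\end{remark}

For the plan, the term $n^{-1/2}$ is absent.

\begin{theorem}[EOT plan neural estimation]\label{thm:plan}
Suppose that $\EE\|X-\EE X\|^4+\EE\|Y-\EE Y\|^4\le M\eps^2$. For $1\le k\le n/2$, the NN in \eqref{eq:fhat} satisfies
\[
\EE\,\KL\big(\pi_\star\big\|\pi_{\hat f_k}\big)\lesssim_M\Psi_k .
\]
\end{theorem}

The proof is in Appendix~\ref{app:plan}. Fourth moments are used only to control the estimated centers $\bar X$ and $\bar Y$.

\begin{remark}[Gaussian marginals]
The Gaussians in the experiments of \cite{WG24} are scaled to have covariance at most $\mathbf I_d/d$. For such marginals and $d\ge4/\eps$, we have $\EE e^{\|X-\EE X\|^2/\eps}\le(1-\frac{2}{d\eps})^{-d/2}\le e^{2/\eps}$. Hence $\Psi_n\le2e^{2/\eps}/n$, and both theorems give parametric rates uniformly over these dimensions. The bounds \eqref{eq:linear} and Theorem~\ref{thm:plan} do not depend on the means. For the cost, $k\asymp\sqrt n$ neurons in \eqref{eq:class} suffice.
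\end{remark}

\subsection{Minimax Optimality}

Call $\Phi:[0,\infty)\to[1,\infty)$ a \emph{moment function} if it is continuous and nondecreasing, $\log\Phi$ is concave, $\Phi(0)=1$, and $\inf_{t>0}\Phi(t)/t^2>0$. The functions $e^{\lambda t}$, $e^{\lambda t^\theta}$ and $(1+t)^q$ of Table~\ref{tab:rates} are examples. For $K>1$, let $\cP_d$ be the set of probability measures $\mu$ on $\RR^d$ with
\[
\|m_\mu\|^2\le K\eps\qquad\text{and}\qquad\int\Phi\big(\|x-m_\mu\|^2/\eps\big)\,d\mu(x)\le K .
\]
The minimax risks are
\[
\Rc_n(d)\coloneqq\inf_{\hat O}\sup_{\mu,\nu\in\cP_d}\eps^{-1}\EE\big|\hat O-\OT^\eps(\mu,\nu)\big|,\qquad
\Rp_n(d)\coloneqq\inf_{\hat f}\sup_{\mu,\nu\in\cP_d}\EE\,\KL(\pi_\star\|\pi_{\hat f}).
\]
The infima range over all estimators $\hat O\in\RR$ and $\hat f:\RR^d\to\RR$ based on the samples, neural or not, and the loss is infinite if $\pi_{\hat f}$ is undefined. For real $n\ge1$, define
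\[
r_n\coloneqq\frac1n+\sup_{s\ge1}\frac{s}{\Phi(s+\log n)} .
\]

\begin{theorem}[Dimension-free minimax rates]\label{thm:minimax}
Let $\Phi$ be a moment function and $K>1$. For all $n\ge n_0(\Phi,K)$, with constants depending only on $\Phi$ and $K$,
\begin{gather}
\sup_{d\ge1}\Rp_n(d)\asymp r_n,\label{eq:mmplan}\\
n^{-1/2}+r_{n\log n}\lesssim\sup_{d\ge1}\Rc_n(d)\lesssim n^{-1/2}+r_n.\label{eq:mmcost}
\end{gather}
The upper bounds are attained by \eqref{eq:fhat} and \eqref{eq:NE} with $k=\lfloor n/2\rfloor$. Moreover, for every $d\ge1$,
\begin{equation}\label{eq:mmline}
\Rp_n(d)\gtrsim n^{-1}+\big(n\,\Phi(\log n)\big)^{-1/2}.
\end{equation}
\end{theorem}

Theorem~\ref{thm:minimax} is proved in Appendix~\ref{app:minimax}. The hard instances place most of their mass at the origin and the rest on rare atoms in orthogonal directions. When an atom of mass about $1/n$ has squared norm above $\eps\log n$, the optimal plan couples it with its counterpart in the other marginal. The cost and the potentials then depend on the mass of that atom, which $n$ samples cannot determine.

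Table~\ref{tab:rates} follows by evaluating $r_n$. In its three families the supremum is attained, up to constants, at $s\asymp1$, $s\asymp(\log n)^{1-\theta}$ and $s\asymp\log n$, respectively. In the last two, $r_{n\log n}\asymp r_n$. We state the first family separately.

\begin{corollary}[Two phase transitions]\label{cor:subg}
Fix $\eps,\sigma>0$ and $K>1$. Consider marginals with $\|\EE X\|^2\le K\eps$ and $\EE\exp(\|X-\EE X\|^2/\sigma^2)\le K$, and set $\lambda=\eps/\sigma^2$.
\begin{enumerate}
\item The cost can be estimated at rate $n^{-1/2}$ uniformly in $d$ if and only if $\eps\ge\sigma^2/2$. Otherwise $\sup_d\Rc_n(d)$ lies between constant multiples of $(n\log n)^{-\lambda}$ and $n^{-\lambda}$.
\item For the plan, $\sup_d\Rp_n(d)\asymp n^{-(\lambda\wedge1)}$. In each fixed dimension, including $d=1$, we have $\Rp_n(d)=O(n^{-1})$ if and only if $\eps\ge\sigma^2$.
\end{enumerate}
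\end{corollary}

\section{Conclusion}

For the quadratic cost, the dimension-free accuracy of EOT estimation over our moment classes is determined by how much mass lies near or beyond the radius $\sqrt{\eps\log n}$. A clipped log-sum-exp NN attains the minimax rate for the plan, and attains the rate for the cost up to replacing $n$ by $n\log n$. Under a Gaussian moment condition on the norm, the parametric rates for the cost and the plan break down at two different values of $\eps$.

Several questions remain. We have not closed the logarithmic gap for the cost when $\eps<\sigma^2/2$, and we do not know whether \eqref{eq:mmline} gives the right exponent in fixed dimension. Our constants are exponential in the ratio of the variances to $\eps$, so the bounds are meant for fixed regularization. Finally, \eqref{eq:NE} assumes exact maximization, and the error of gradient-based training is not analyzed here.

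\appendix

\section{Proofs}

The dilation $x\mapsto x/\sqrt\eps$ reduces every statement to the case $\eps=1$. We assume this from now on and drop $\eps$ from the notation. We also use that
\begin{equation}\label{eq:translate}
c(x,y)=c(x-a,y-b)+\ip{a-b}{x}-\ip{a-b}{y}-\tfrac12\|a-b\|^2 .
\end{equation}
Thus translating the two marginals separately translates the plans and changes the potentials by affine functions. The class $\cG_k$ is invariant under translations and under adding affine functions. The quantities $V$ and $\Psi_n$ are translation invariant.

The upper bounds rest on three results, proved in Appendix~\ref{app:lemmas}. The first describes the optimal density through the geometric means of its rows and columns.

\begin{lemma}[Factorization of the optimal density]\label{lem:factor}
Let $\mu,\nu$ have finite second moments. Set $A(x)=-\int\log p(x,\cdot)\,d\nu$, $B(y)=-\int\log p(\cdot,y)\,d\mu$, and $S=\int A\,d\mu=\int B\,d\nu$. Then, almost everywhere,
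\begin{equation}\label{eq:factor}
A\ge0,\qquad B\ge0,\qquad\log p(x,y)=\ip{x-m_\mu}{y-m_\nu}+S-A(x)-B(y).
\end{equation}
For finitely supported marginals, \eqref{eq:factor} holds on all of $\RR^d\times\RR^d$. Moreover, $S\le\frac12(\Var(\mu)+\Var(\nu))$, and $A(X)\le S+\EE[\ip{X-m_\mu}{Y-m_\nu}\mid X]$ almost surely when $(X,Y)\sim\pi_\star$.
\end{lemma}

The second is the main estimate. It is deterministic, and compares a discrete EOT value with the dual objective evaluated on held-out points.

\begin{proposition}[Leave-one-out inequality]\label{prop:loo}
Let $N\ge2$, and let $x_1,\dots,x_N,y_1,\dots,y_N\in\RR^d$ have norm at most $R$, where $R^2\le N$. Write $\bar x,\bar y$ for the averages of the two lists and $\OT_N$ for the EOT cost between their empirical measures. Let $\varphi^{ij},\psi^{ij},p^{ij}$ be the potentials and the optimal density after $x_i$ and $y_j$ are deleted. Then
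\begin{equation}\label{eq:loo}
\OT_N-\frac1{N^2}\sum_{i,j=1}^N\Big(\varphi^{ij}(x_i)+\psi^{ij}(y_j)-p^{ij}(x_i,y_j)+1\Big)\le e^{C\Theta}\,\frac{\Lambda}{N},
\end{equation}
where
\[
\Lambda\coloneqq\frac1N\sum_{i=1}^N\big(e^{\|x_i\|^2}+e^{\|y_i\|^2}\big),\qquad
\Theta\coloneqq1+\frac1N\sum_{i=1}^N\big(\|x_i\|^2+\|y_i\|^2\big)+R\big(\|\bar x\|+\|\bar y\|\big).
\]
\end{proposition}

Taking expectations and accounting for the clipping gives the third.

\begin{lemma}[Bias and excess risk]\label{lem:risk}
Let $k\ge1$, and let $\mu,\nu$ have finite second moments and satisfy $R_k(\|m_\mu\|\vee\|m_\nu\|)\le1$. Let $(\hat\varphi,\hat\psi)$ be potentials between the empirical measures of $(T_kX_i)_{i\le k}$ and $(T_kY_j)_{j\le k}$. Then each of
\[
\EE\,\OT(\hat\mu_{k+1},\hat\nu_{k+1})-\OT(\mu,\nu)\qquad\text{and}\qquad\OT(\mu,\nu)-\EE\,D_{\mu,\nu}(\hat\varphi\circ T_k,\hat\psi\circ T_k)
\]
lies in $[0,e^{C(1+V)}\Psi_{k+1}]$, where $V=\Var(\mu)+\Var(\nu)$.
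\end{lemma}

\subsection{Proof of Theorem~\ref{thm:cost}}\label{app:cost}

By \eqref{eq:translate}, the left side of \eqref{eq:linear} is translation invariant. To prove \eqref{eq:linear} we may therefore assume that $\mu$ and $\nu$ are centered. Write $\OT_n=\OT(\hat\mu_n,\hat\nu_n)$ and $D_n=D_{\hat\mu_n,\hat\nu_n}$. For deterministic $f,g$ we have $\EE D_n(f,g)=D_{\mu,\nu}(f,g)$. Decompose
\[
\widehat\OT_k-\int\varphi\,d\hat\mu_n-\int\psi\,d\hat\nu_n
=\underbrace{\big(\OT_n-D_n(\varphi,\psi)\big)}_{(\mathrm I)}-\underbrace{\big(\OT_n-\widehat\OT_k\big)}_{(\mathrm{II})}-\underbrace{\int(p-1)\,d\hat\mu_n\otimes\hat\nu_n}_{(\mathrm{III})}.
\]
Terms (I) and (II) are nonnegative by \eqref{eq:weak}. Term (II) is absent for the plug-in estimator.

\medskip
\noindent\underline{Bias.} The expectation of (I) is $\EE\OT_n-\OT(\mu,\nu)$. By Lemma~\ref{lem:risk} with $n-1$ in place of $k$, it is at most $e^{C(1+V)}\Psi_n$.

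\medskip
\noindent\underline{Approximation error.} The function $\hat\varphi\circ T_k$ in Lemma~\ref{lem:risk} lies in $\cG_k$. Choosing a realization that is at least as good as the average gives deterministic $f\in\cG_k$ and $g$ with $\OT(\mu,\nu)-D_{\mu,\nu}(f,g)\le e^{C(1+V)}\Psi_k$. Since $\widehat\OT_k\ge D_n(f,g)$, the expectation of (II) is at most
\[
\EE\OT_n-D_{\mu,\nu}(f,g)\le e^{C(1+V)}(\Psi_n+\Psi_k).
\]

\noindent\underline{Degenerate term.} For $g\in L^1(\mu\otimes\nu)$, let $g^\circ=g-\int g\,d\mu-\int g\,d\nu+\int g\,d\mu\otimes\nu$ be its double centering. By \eqref{eq:schrodinger}, $p^\circ=p-1$. Split $p=p_1+p_2$, where $p_1$ is the restriction of $p$ to $\{\|x\|^2\vee\|y\|^2\le\log n\}$. Since $\pi_\star$ is a coupling,
\[
\EE\Big|\int p_2^\circ\,d\hat\mu_n\otimes\hat\nu_n\Big|\le4\,\PP(\|X\|^2>\log n)+4\,\PP(\|Y\|^2>\log n)\le C\Psi_n .
\]
The $n^2$ variables $p_1^\circ(X_i,Y_j)$ are centered and uncorrelated. Lemma~\ref{lem:factor} gives $p(x,y)\le e^V(e^{\|x\|^2}+e^{\|y\|^2})$. Using $z\wedge1\le2\log(1+z)$ and $\Psi_n\ge1/n$, we obtain
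\[
\EE\Big(\int p_1^\circ\,d\hat\mu_n\otimes\hat\nu_n\Big)^2\le\frac1{n^2}\int p_1\,d\pi_\star\le\frac{2e^V\Psi_n}{n}\le2e^V\Psi_n^2 .
\]
Together these bounds prove \eqref{eq:linear}.

\medskip
For \eqref{eq:cost}, return to the original marginals. Up to an additive constant, $\varphi=\int c(\cdot,y)\,d\nu(y)-A$. The two-sided bound on $A$ in Lemma~\ref{lem:factor} shows that the variance of $\varphi(X)$ is bounded in terms of $M$, and the same holds for $\psi(Y)$ by symmetry. Hence $\int\varphi\,d\hat\mu_n+\int\psi\,d\hat\nu_n$ has mean $\OT(\mu,\nu)$ and standard deviation $\lesssim_Mn^{-1/2}$. Since $V\le\sqrt{2M}$, the claim follows.\qed

\subsection{Proof of Theorem~\ref{thm:plan}}\label{app:plan}

Condition on $\bar X$ and $\bar Y$, which are independent of the first $k$ samples from each marginal. Set $Z=\|\bar X-m_\mu\|^2+\|\bar Y-m_\nu\|^2$, and translate $\mu$ by $-\bar X$ and $\nu$ by $-\bar Y$. By \eqref{eq:translate} and \eqref{eq:KLgap}, the loss equals $\OT(\mu,\nu)-\Gamma_{\mu,\nu}(\hat\varphi\circ T_k)$, computed for the translated marginals.

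If $R_k^2Z\le1$, then \eqref{eq:weak} and Lemma~\ref{lem:risk} bound the conditional expectation of the loss by $e^{C(1+V)}\Psi_k$.

Otherwise we use a crude bound. The product coupling gives $\OT(\mu,\nu)\le V+Z$. Since $c\ge0$, we have $\Gamma_{\mu,\nu}(f)\ge\inf f-\sup f$ for bounded $f$. On the ball of radius $R_k$ the cost is at most $2R_k^2$, so by \eqref{eq:schrodinger} the oscillation of $\hat\varphi\circ T_k$ is at most $2R_k^2$. The loss is thus at most $V+2R_k^2+Z$. Expanding the fourth moment of a sample mean gives $\EE Z^2\le6M/k^2$. Therefore
\[
\EE\big[(V+2R_k^2+Z)\mathbf 1_{\{R_k^2Z>1\}}\big]\le\big((V+2R_k^2)R_k^4+R_k^2\big)\,\EE Z^2\lesssim_M\frac{\log^3(k+1)}{k^2}\lesssim\Psi_k,
\]
which completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

In this subsection implicit constants depend on $\Phi$ and $K$, and $n$ is large.

\medskip
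\noindent\underline{Upper bounds.} Let $\ell_n(t)=\log(1+e^t/n)$. If $t=s+\log n$ with $s\ge1$, then $\ell_n(t)\le2s\le2r_n\Phi(t)$. On $[0,1+\log n]$, the ratio $\ell_n(t)/\Phi(t)$ is at most $e^t/(n\Phi(t))$. The latter function is log-convex, so it is largest at an endpoint, where it is at most $er_n$. Hence $\Psi_n\le2eKr_n$ on $\cP_d\times\cP_d$. Also, $\Psi_{\lfloor n/2\rfloor}\le3\Psi_n$ by concavity of the logarithm, and fourth moments are uniformly bounded on $\cP_d$. Theorems~\ref{thm:cost} and~\ref{thm:plan} now give the upper bounds.

\medskip
\noindent\underline{Hard instances.} Let $e_1,\dots,e_d$ be the standard basis. For $t>0$ and weights $a\in[0,1]^d$ with $|a|\coloneqq\sum_ia_i\le1$, define the centered measure
\[
\mu_a\coloneqq(1-|a|)\,\delta_0+\sum_{i=1}^d\frac{a_i}{2}\big(\delta_{\sqrt te_i}+\delta_{-\sqrt te_i}\big).
\]
Set $\omega(t)=(1\wedge(K-1))/(8\Phi(t))$. If $|a|\le2\omega(t)$, then $\mu_a\in\cP_d$ and $|a|\le1/4$.

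Define the cells $E_0=\{0\}$ and $E_i=\{\pm\sqrt te_i\}$, and let $h=\cosh t-1$. For marginals $\mu_a$ and $\mu_b$, symmetry and the concavity of $\Gamma$ show that replacing $f$ by its even part does not increase the loss \eqref{eq:KLgap}. We therefore consider only even $f$. Let $\eta_i$ be the fraction of the measure $e^{f(x)-\|x\|^2/2}d\mu_a(x)$ carried by $E_i$. The definition of $\pi_f$ gives
\begin{equation}\label{eq:cond}
\pi_f(x\in E_i\mid y=0)=\eta_i,\qquad
\pi_f(x\in E_i\mid y\in E_j)=\frac{\eta_i(1+h\mathbf 1_{\{i=j\}})}{1+h\eta_j}\quad(j\ge1).
\end{equation}

\noindent\underline{Parametric terms.} Take $d=t=1$, $a=\omega(1)$, $\delta=\sqrt{a/(8n)}$, and $b\in\{a,a+\delta\}$. The $\chi^2$-divergence of $\mu_{a+\delta}$ from $\mu_a$ is at most $3\delta^2/a$. By Pinsker's inequality, their $n$-fold products are within total variation $1/2$. Since $\OT(\delta_0,\mu_b)=b/2$, Le Cam's two-point method gives $\Rc_n(1)\gtrsim n^{-1/2}$.

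For the plan use the pairs $(\mu_a,\mu_b)$. By \eqref{eq:cond},
\[
\pi_f(x\in E_1)=\eta_1+b\zeta,\qquad\zeta\coloneqq\frac{h\eta_1(1-\eta_1)}{1+h\eta_1},
\]
where $\eta_1$ does not depend on $b$. In contrast, $\pi_\star(x\in E_1)=a$. If $|\eta_1+a\zeta-a|\le a/2$, then $\eta_1\in[a/4,3a/2]$ and so $\zeta\gtrsim1$. Hence every $f$ satisfies $|\eta_1+b\zeta-a|\gtrsim\delta$ for at least one of the two values of $b$. By Pinsker's inequality its loss for that $b$ is $\gtrsim\delta^2$. Le Cam's method gives $\Rp_n(1)\gtrsim n^{-1}$. These examples, like all one-dimensional ones below, embed in every $\RR^d$.

\medskip
\noindent\underline{Lower bounds for the plan.} The next lemma is proved in Appendix~\ref{app:assouad}.

\begin{lemma}[Unresolved atoms]\label{lem:assouad}
Suppose that $0<\delta\le q/2$, $dq\le\omega(t)$, $n\delta^2/q\le1/32$, and $\gamma\coloneqq\log(h\delta^2/q)\ge10$. Then $\Rp_n(d')\ge d\delta\gamma/32$ for all $d'\ge d$.
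\end{lemma}

Concavity of $\log\Phi$ and $\Phi(0)=1$ give $\Phi(s+t)\le\Phi(s)\Phi(t)$. At the price of a constant factor, we may thus restrict the supremum defining $r_n$ to $s\ge s_0$, for a large universal constant $s_0$. Note also that $h\ge e^t/4$ for $t\ge2$.

Fix $s\ge s_0$, and take $t=s+\log n$, $q=2\delta=e^{-s/2}/n$ and $d=\lfloor\omega(t)/q\rfloor$. Then $n\delta^2/q=e^{-s/2}/4$ and $\gamma\ge s/2-\log16\ge s/4$. If $d\ge1$, Lemma~\ref{lem:assouad} gives a risk $\gtrsim s\,\omega(t)\gtrsim s/\Phi(t)$. If $d=0$, then $s/\Phi(t)\lesssim sq\lesssim1/n$, and the parametric bound suffices. This proves \eqref{eq:mmplan}.

For \eqref{eq:mmline}, take $d=1$, $t=20+\log n$, $q=\omega(t)$ and $\delta=\sqrt{q/(32n)}$. Then $\delta\asymp(n\Phi(\log n))^{-1/2}$ and $\gamma\ge20-\log128\ge10$. If $nq\ge1/8$, then $\delta\le q/2$ and Lemma~\ref{lem:assouad} applies. Otherwise $\delta\le1/n$, and again the parametric bound suffices.

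\medskip
\noindent\underline{Lower bound for the cost.} We use the following construction from \cite{WY19}; a proof is included in Appendix~\ref{app:moments}.

\begin{lemma}[Moment matching]\label{lem:moments}
For every integer $L\ge1$ there are random variables $U^+,U^-$ with values in $\{0\}\cup[1,11L^2]$, with mean $1$ and equal moments up to order $L$, such that $\PP(U^+\ne0)-\PP(U^-\ne0)\ge1/4$.
\end{lemma}

Fix $s\ge s_0$ and put
\[
t=s+\log(n\log n),\qquad q=\frac{e^{-s/2}}{n\log n},\qquad d=\lfloor\omega(t)/q\rfloor,\qquad L=\lceil2\log n\rceil .
\]
We must show that the risk is $\gtrsim s\,\omega(t)$. By the parametric bound we may assume $s\,\omega(t)\ge n^{-1/2}$, and then $d\ge\sqrt n$. All $o(1)$ terms below are uniform in $s$.

Let $b=q/2$ and $\nu=\mu_{(b,\dots,b)}$. Under hypothesis $\pm$, draw independent copies $U_1,\dots,U_d$ of $U^\pm$, and let $\mu=\mu_a$ with $a_i=qU_i/(1+q\sum_jU_j)$. Call the draw \emph{typical} if
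\[
\Big|\frac1d\sum_iU_i-1\Big|\le n^{-1/5}\qquad\text{and}\qquad\Big|\frac1d\#\{i:U_i\ne0\}-\PP(U^\pm\ne0)\Big|\le\frac1{16}.
\]
The variance of $U_i$ is at most $11L^2$, so by Chebyshev's inequality the draw is typical with probability $1-o(1)$. In that case $|a|\le2dq\le2\omega(t)$, hence $\mu\in\cP_d$, and each nonzero $a_i$ is at least $b$.

\emph{Separation of the costs.} For a typical draw, write $\OT(\mu,\nu)=\frac t2(|a|+db)-W$ and $\kappa=b\,\#\{i:a_i\neq0\}$, so that $\kappa\le|a|\le1/4$. Note that $e^tb=e^{s/2}/2\ge1$. Taking $f=\|\cdot\|^2/2$ in \eqref{eq:weak}, and using $\log(2z)\le z$, gives
\[
W\le\sum_ib\log(1+ha_i)\le\sum_{i:a_i\ne0}b\log(2e^ta_i)\le\kappa\log(e^tb)+|a| .
\]
For a matching bound, put mass $b/2$ on $(x,x)$ for each $x\in E_i$ with $i\ge1$ and $a_i\ne0$, and couple the remaining masses independently. This coupling has density $2/a_i\le2/b$ at those diagonal points, and at most $(1-\kappa)^{-1}$ elsewhere. The remaining masses are centered, so the coupling integrates $\ip xy$ to $\kappa t$. Hence $W\ge\kappa t-\kappa\log(2/b)-2\kappa$. Altogether,
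\[
\big|W-\kappa\,(s/2-\log2)\big|\le3|a|\le6dq .
\]
Between typical draws under the two hypotheses, $\kappa$ differs by at least $dq/16$, and $|a|$ differs by at most $2dqn^{-1/5}$. The cost under hypothesis $-$ therefore exceeds the cost under hypothesis $+$ by at least
\begin{equation}\label{eq:sep}
dq\Big(\frac{s/2-1}{16}-12-tn^{-1/5}\Big)\ge\frac{dqs}{64}\eqqcolon\Delta,
\end{equation}
provided $s_0$ and $n$ are large. Note that $\Delta\gtrsim s\,\omega(t)$.

\emph{Indistinguishability.} Suppose that we observe a Poisson number of samples from $\mu$, with mean $2n(1+q\sum_jU_j)$. There are at least $n$ of them with probability $1-o(1)$. Given the $U_i$, the cell counts are independent Poisson variables, with mean $2n$ for $E_0$ and $2nqU_i$ for $E_i$. These counts are sufficient, and the law of the $Y$-samples is the same under both hypotheses. Expand the Poisson probabilities in powers of $U_i$ and use Lemma~\ref{lem:moments}. The total variation between the two laws of a single count is then at most
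\[
\sum_{j>L}\frac{(4nq)^j}{j!}\big|\EE(U^+)^j-\EE(U^-)^j\big|\le\sum_{j>L}(44e\,nqL)^j\le\sum_{j>L}e^{-j(1+s/4)}\le n^{-2}e^{-s/2}.
\]
The counts remain independent after averaging over the $U_i$, and $d\le1/q$. The two hypotheses are thus within total variation $(\log n)/n$.

An estimator with worst-case risk at most $\Delta/20$ would, by \eqref{eq:sep} and Markov's inequality, yield a test whose two error probabilities are each at most $1/10+o(1)$. This is impossible, which proves \eqref{eq:mmcost}.\qed

\section{Proofs of Technical Results}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:factor}}

Jensen's inequality and \eqref{eq:schrodinger} give $A,B\ge0$. The function $\log p(x,y)-\ip{x-m_\mu}{y-m_\nu}$ is the sum of a function of $x$ and a function of $y$. Integrating it in each variable identifies it as $S-A(x)-B(y)$. Both arguments apply at every point where \eqref{eq:schrodinger} holds.

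Since $p(x,\cdot)$ is a probability density with respect to $\nu$, we have $\int p(x,\cdot)\log p(x,\cdot)\,d\nu\ge0$. For $(X,Y)\sim\pi_\star$ this reads
\[
A(X)+\EE[B(Y)\mid X]\le S+\EE[\ip{X-m_\mu}{Y-m_\nu}\mid X].
\]
Dropping $B$ gives the bound on $A$. Taking expectations gives $S\le\EE\ip{X-m_\mu}{Y-m_\nu}$, which is at most $\frac12(\Var(\mu)+\Var(\nu))$.\qed

\subsection{Proof of Proposition~\ref{prop:loo}}

In this proof $n=N-1$, and $a\preceq b$ means $a\le e^{C\Theta}b$. Let $p,A,B,S$ refer to the full problem, and write $p_{rl}=p(x_r,y_l)$, $A_r=A(x_r)$ and $B_l=B(y_l)$. The matrix $P_{rl}=p_{rl}/N$ is positive and doubly stochastic. We have $S\le\Theta$, and $\ip{x-\bar x}{y-\bar y}\le\ip xy+2\Theta$ when $\|x\|,\|y\|\le R$. Lemma~\ref{lem:factor} therefore gives
\begin{equation}\label{eq:pbound}
\log p_{rl}\le\ip{x_r}{y_l}-A_r-B_l+3\Theta .
\end{equation}
Deleting a point at most doubles the empirical second moment, and it turns $R\|\bar x\|$ into at most $2R\|\bar x\|+2$. The value of $\Theta$ for each reduced problem is thus at most $6\Theta$. The same reasoning then yields
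\begin{equation}\label{eq:pijbound}
p^{ij}(x_i,y_j)\preceq e^{\ip{x_i}{y_j}} .
\end{equation}

We will show that for all $i,j$,
\begin{align}
p^{ij}(x_i,y_j)-p_{ij}&\preceq P_{ij}e^{\ip{x_i}{y_j}},\label{eq:claim1}\\
\log p_{ij}-\log p^{ij}(x_i,y_j)&\preceq\frac1N+L_{ij},\label{eq:claim2}
\end{align}
where
\[
L_{ij}\coloneqq\frac1N\sum_{l=1}^NP_{il}e^{\ip{x_i}{y_l}}+\frac1N\sum_{r=1}^NP_{rj}e^{\ip{x_r}{y_j}}.
\]
These imply the proposition. Indeed, the averages over $(i,j)$ of $\varphi(x_i)+\psi(y_j)$ and of $p_{ij}$ are $\OT_N$ and $1$. So the left side of \eqref{eq:loo} is the average of the sum of the left sides of \eqref{eq:claim1} and \eqref{eq:claim2}. Double stochasticity gives $\sum_{i,j}P_{ij}e^{\ip{x_i}{y_j}}\le N\Lambda$, and $\Lambda\ge1$.

Fix $i,j$, and let $I=\{1,\dots,N\}\setminus\{i\}$ and $J=\{1,\dots,N\}\setminus\{j\}$. For all $1\le r,l\le N$ we can write
\[
Q_{rl}\coloneqq\tfrac1n\,p^{ij}(x_r,y_l)=P_{rl}e^{u_r+v_l}
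\]
with real vectors $u,v$. By \eqref{eq:schrodinger}, $\sum_{l\in J}Q_{rl}=1$ for every $r$, and $\sum_{r\in I}Q_{rl}=1$ for every $l$. Denote the deleted row and column by $s_l=P_{il}$ and $t_r=P_{rj}$. The equations for $r=i$ and $l=j$ become
\begin{equation}\label{eq:ext}
e^{-u_i}=\sum_{l\in J}s_le^{v_l},\qquad e^{-v_j}=\sum_{r\in I}t_re^{u_r}.
\end{equation}
On $I\times J$, the matrix $Q-P$ has row sums $t_r$ and column sums $s_l$. Hence
\begin{equation}\label{eq:energy}
\sum_{r\in I}t_ru_r+\sum_{l\in J}s_lv_l=\sum_{r\in I,\,l\in J}P_{rl}\big(e^{u_r+v_l}-1\big)(u_r+v_l),
\end{equation}
and every term on the right is nonnegative.

\medskip
\noindent\underline{Step 1: Proof of \eqref{eq:claim1}.} Both $\sum_{l\in J}s_l$ and $\sum_{r\in I}t_r$ equal $1-P_{ij}$. Jensen's inequality in \eqref{eq:ext}, together with \eqref{eq:energy}, gives $e^{-u_i-v_j}\ge(1-P_{ij})^2$. If $P_{ij}\le1/2$, it follows that
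\[
p^{ij}(x_i,y_j)=nP_{ij}e^{u_i+v_j}\le p_{ij}(1-P_{ij})^{-2}\le p_{ij}+6P_{ij}p_{ij},
\]
and \eqref{eq:pbound} gives \eqref{eq:claim1}. If $P_{ij}>1/2$, then \eqref{eq:claim1} follows from \eqref{eq:pijbound}.

\medskip
\noindent\underline{Step 2: An inequality for the column scalings.} Let $\beta$ be a median of $(v_l)_{l\in J}$, and put $z_l=e^{v_l-\beta}$. For $l,l'\in J$ define $G_{ll'}=\sum_{r\in I}Q_{rl}P_{rl'}$. In this step and the next, sums over $l$ and $l'$ run over $J$. We have
\begin{equation}\label{eq:G}
\sum_lG_{ll'}=1-s_{l'},\qquad\sum_{l'}G_{ll'}\le1,\qquad\sum_{l'}G_{ll'}z_{l'}=(1-s_l)z_l .
\end{equation}
The last identity holds because $\sum_{l'}P_{rl'}z_{l'}=e^{-u_r-\beta}$ and $Q_{rl}e^{-u_r-\beta}=P_{rl}z_l$.

Let $H(z)=z\log z-z+1$ for $z\ge1$, and $H(z)=0$ for $0<z\le1$. This function is convex and $C^1$, and $zH'(z)-H(z)=(z-1)_+$. Its Bregman divergence is
\[
\mathsf b(z',z)=H(z')-z'H'(z)+(z-1)_+\ge0 .
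\]
Summing against $G$ and using \eqref{eq:G} gives
\[
\sum_{l,l'}G_{ll'}\,\mathsf b(z_{l'},z_l)\le\sum_l(1-s_l)\big(H(z_l)-z_lH'(z_l)\big)+\sum_l(z_l-1)_+=\sum_ls_l(z_l-1)_+ .
\]
For $z'\le1\le z$, we have $\mathsf b(z',z)\ge z-1-\log z\ge(z-1)^2/(2z)$. With $J_-=\{l\in J:v_l\le\beta\}$, we conclude that
\begin{equation}\label{eq:bregman}
\sum_l\frac{(z_l-1)_+^2}{2z_l}\sum_{l'\in J_-}G_{ll'}\le\sum_ls_l(z_l-1)_+ .
\end{equation}

\noindent\underline{Step 3: A lower bound on $G$.} Let $\bar u=\frac1n\sum_{r\in I}u_r$ and $\tilde B_l=-\frac1n\sum_{r\in I}\log p_{rl}$. The arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:amgm}
G_{ll'}=\frac{z_l}{N^2}\sum_{r\in I}p_{rl}\,p_{rl'}\,e^{u_r+\beta}\ge\frac{nz_l}{N^2}\exp\big(\bar u+\beta-\tilde B_l-\tilde B_{l'}\big).
\end{equation}
We bound the terms in the exponent. By \eqref{eq:pbound} and $R^2\le2n$,
\[
\tilde B_l=B_l+\tfrac1n(B_l+\log p_{il})\le B_l+5\Theta .
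\]
Let $B'_l\ge0$ and $S'\le6\Theta$ be the quantities of Lemma~\ref{lem:factor} for the reduced problem. Jensen's inequality gives $\tilde B_l\ge-\log(N/n)$, so
\[
B'_l=\tilde B_l+\log(N/n)-\bar u-v_l\ge-\bar u-v_l .
\]
Average this over $J_-$, which has at least $n/2\ge N/4$ elements, to get $\bar u+\beta\ge-2S'$. Likewise, the average of $B_{l'}$ over $J_-$ is at most $4S$, so $\sum_{l'\in J_-}e^{-B_{l'}}\ge\frac N4e^{-4S}$. Summing \eqref{eq:amgm} over $l'\in J_-$ now yields
\[
z_le^{-B_l}\preceq\sum_{l'\in J_-}G_{ll'} .
\]

Inserting this in \eqref{eq:bregman} gives $\sum_le^{-B_l}(z_l-1)_+^2\preceq\sum_ls_l(z_l-1)_+$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_ls_l(z_l-1)_+\Big)^2\le\Big(\sum_ls_l^2e^{B_l}\Big)\sum_le^{-B_l}(z_l-1)_+^2\preceq\Big(\sum_ls_l^2e^{B_l}\Big)\sum_ls_l(z_l-1)_+ .
\]
The weight $e^{B_l}$ may be large, but it cancels against \eqref{eq:pbound}: we have $s_le^{B_l}\preceq e^{\ip{x_i}{y_l}}/N$. Thus $\sum_ls_l^2e^{B_l}\preceq L_{ij}$. Rows and columns play symmetric roles, so if $\alpha$ is a median of $(u_r)_{r\in I}$, then
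\begin{equation}\label{eq:onesided}
F\coloneqq\sum_{l\in J}s_l\big(e^{v_l-\beta}-1\big)_++\sum_{r\in I}t_r\big(e^{u_r-\alpha}-1\big)_+\preceq L_{ij}.
\end{equation}

\noindent\underline{Step 4: Proof of \eqref{eq:claim2}.} Set $\gamma=\alpha+\beta$. By \eqref{eq:ext} and $\log(1+z)\le z$,
\[
\log p_{ij}-\log p^{ij}(x_i,y_j)=\log(N/n)-u_i-v_j\le\frac2N+\gamma+F .
\]
It remains to bound $\gamma$, and we may assume that $\gamma>0$. The sets $I_+=\{r\in I:u_r\ge\alpha\}$ and $J_+=\{l\in J:v_l\ge\beta\}$ each have at least $N/4$ elements. Over $I_+\times J_+$, the averages of $A_r$ and $B_l$ are therefore at most $4S$, and the average of $\ip{x_r-\bar x}{y_l-\bar y}$ is at least $-2\Theta$. By \eqref{eq:factor} and Jensen's inequality,
\[
\sum_{r\in I_+,\,l\in J_+}P_{rl}\ge\frac N{16}e^{-10\Theta}.
\]
The right side of \eqref{eq:energy} is at least $\gamma^2$ times this sum, and its left side is at most $\gamma+F$. Hence $N\gamma^2\preceq\gamma+F$, which implies $\gamma\preceq N^{-1}+\sqrt{F/N}\preceq N^{-1}+F$. Together with \eqref{eq:onesided}, this proves \eqref{eq:claim2}.\qed

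\subsection{Proof of Lemma~\ref{lem:risk}}

Write $N=k+1$, $R^2=R_k^2=\log N$ and $T=T_k$. The second quantity in the lemma is nonnegative by \eqref{eq:weak}. So is the first, because $\EE\,\OT(\hat\mu_N,\hat\nu_N)\ge\EE D_{\hat\mu_N,\hat\nu_N}(\varphi,\psi)=\OT(\mu,\nu)$. It suffices to bound their sum.

\medskip
\noindent\underline{Clipping.} Let $\tau(x)=\|x\|^2-\|Tx\|^2=(\|x\|^2-R^2)_+$. The map $T$ is odd and $1$-Lipschitz, so $\|Tx\pm Ty\|\le\|x\pm y\|$. The parallelogram law then gives
\begin{equation}\label{eq:clip}
c(Tx,Ty)\le c(x,y)\le c(Tx,Ty)+\tau(x)+\tau(y).
\end{equation}
Use primes for images under $T$. The first inequality shows that $D_{\mu,\nu}(f\circ T,g\circ T)\ge D_{\mu',\nu'}(f,g)$ for bounded $f,g$. If $p'$ is the optimal density for $(\hat\mu_N',\hat\nu_N')$, then $p'(Tx,Ty)$ is the density of a coupling of $(\hat\mu_N,\hat\nu_N)$ with the same KL term. The second inequality in \eqref{eq:clip} thus gives
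\[
\OT(\hat\mu_N,\hat\nu_N)\le\OT(\hat\mu_N',\hat\nu_N')+\int\tau\,d\hat\mu_N+\int\tau\,d\hat\nu_N .
\]
The sum that we must bound is therefore at most
\begin{equation}\label{eq:sum}
\EE\,\OT(\hat\mu_N',\hat\nu_N')-\EE\,D_{\mu',\nu'}(\hat\varphi,\hat\psi)+\EE\tau(X)+\EE\tau(Y).
\end{equation}

\noindent\underline{Exchangeability.} Apply Proposition~\ref{prop:loo} to $x_i=TX_i$ and $y_j=TY_j$, for $i,j\le N$. Each $\varphi^{ij}\oplus\psi^{ij}$ has the law of $\hat\varphi\oplus\hat\psi$, and is independent of $(x_i,y_j)\sim\mu'\otimes\nu'$. The expectation of the left side of \eqref{eq:loo} is thus exactly the first difference in \eqref{eq:sum}.

We next bound $\EE[e^{C\Theta}\Lambda]$. Since $R^2\ge\log2$, the hypothesis gives $\|m_\mu\|^2\le2$ and $\EE\|X\|^2\le V+2$. Using $R^2\le\sqrt N$, we get
\[
R\,\EE\|\bar x\|\le R\|m_\mu\|+R\,\EE(\|X\|-R)_++R^2/\sqrt N\le2+\EE\|X\|^2 .
\]
The same holds for $\bar y$, so $\EE\Theta\le C(1+V)$. Changing one of the $2N$ independent points changes $\Theta$ by at most $3R^2/N\le3/\sqrt N$. The bounded differences inequality \cite[Section~6.1]{BLM13} states that a function $Z$ of independent variables, with differences bounded by $c_i$, satisfies $\EE e^{\lambda(Z-\EE Z)}\le\exp(\lambda^2\sum_ic_i^2/8)$. Applied conditionally on any one point, it bounds the conditional expectation of $e^{C\Theta}$ by $e^{C'(1+V)}$, with $C'$ universal. It follows that \eqref{eq:sum} is at most
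\[
e^{C(1+V)}\,\EE\Big[\tfrac1Ne^{\|TX\|^2}+\tau(X)+\tfrac1Ne^{\|TY\|^2}+\tau(Y)\Big]\le3e^{C(1+V)}\,\EE\big[\ell(\|X\|^2)+\ell(\|Y\|^2)\big],
\]
where $\ell(t)=\log(1+e^t/N)$. Here we used $(z\wedge1)+(\log z)_+\le3\log(1+z)$.

\medskip
\noindent\underline{Recentering.} Let $\rho=\|X-m_\mu\|$. If $\rho\le2R$, then $\|X\|^2\le\rho^2+6$, and so $\ell(\|X\|^2)\le e^6\ell(\rho^2)$. If $\rho>2R$, then $\ell(\rho^2)\ge\log2\vee\frac34\rho^2$, whereas $\ell(\|X\|^2)\le1+\|X\|^2\le5+2\rho^2$. In both cases $\ell(\|X\|^2)\le C\ell(\rho^2)$. The same holds for $Y$, so the last expectation is at most $C\Psi_N$.\qed

\subsection{Proof of Lemma~\ref{lem:assouad}}\label{app:assouad}

We work in the first $d$ coordinates. Let $\nu=\mu_{(q,\dots,q)}$. For $\xi\in\{\pm1\}^d$, let $\mu=\mu_a$ with $a_i=q+\delta\xi_i$. These measures lie in $\cP_d$, and $d\mu/d\nu\in[1/2,2]$. Given an even $f$, let $\eta_i^0$ be the fraction of $e^{f(x)-\|x\|^2/2}d\nu(x)$ carried by $E_i$. It can be computed without knowing $\xi$, and $\eta_i/\eta_i^0\in[1/4,4]$. Guess $\hat\xi_i=1$ if $\eta_i^0\ge\delta e^{-\gamma/2}$, and $\hat\xi_i=-1$ otherwise.

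Each wrong guess produces an event $\mathcal E_i$ with
\[
\pi_\star(\mathcal E_i)\ge\delta\qquad\text{and}\qquad\pi_f(\mathcal E_i)\le4\delta e^{-\gamma/2}.
\]
If $\xi_i=-1$ and $\hat\xi_i=1$, take $\mathcal E_i=E_i^c\times E_i$, for which \eqref{eq:cond} gives $\pi_f(\mathcal E_i)\le q/(h\eta_i)$. If $\xi_i=1$ and $\hat\xi_i=-1$, take $\mathcal E_i=E_i\times E_i^c$, for which \eqref{eq:cond} gives $\pi_f(\mathcal E_i)\le\eta_i$. In both cases the lower bound on $\pi_\star(\mathcal E_i)$ is forced by the marginals.

Write $\KL(\pi_\star\|\pi_f)$ as the sum over atoms of the nonnegative terms $\pi_\star\log(\pi_\star/\pi_f)-\pi_\star+\pi_f$. By the log-sum inequality, the atoms in $\mathcal E_i$ contribute at least $\delta(\gamma/2-\log4-1)\ge\delta\gamma/4$. An atom belongs to at most two of the events. Therefore
\[
\KL(\pi_\star\|\pi_f)\ge\frac{\delta\gamma}{8}\,\#\{i:\hat\xi_i\ne\xi_i\}.
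\]
Changing one sign changes $\mu$ by at most $4\delta^2(2/q+2)\le16\delta^2/q$ in $\chi^2$-divergence. The two laws of the data then have KL divergence at most $1/2$, and so total variation at most $1/2$. For uniformly random $\xi$, each guess is thus wrong with probability at least $1/4$, and the lemma follows.\qed

\subsection{Proof of Lemma~\ref{lem:moments}}\label{app:moments}

Suppose that a polynomial $g$ of degree at most $L$ is within $1/8$ of $1/x$ on $[1,11L^2]$. Then $|g|\le9/8$ on this interval, whose length is at least $10L^2$. Markov's inequality for polynomials gives $|g'|\le\frac{2L^2}{10L^2}\cdot\frac98<\frac14$ there. This contradicts $g(1)-g(2)\ge1/4$.

By the Hahn--Banach theorem, there is therefore a signed measure $\varsigma$ on $[1,11L^2]$, of total variation norm $1$, that annihilates all such polynomials and satisfies $\int x^{-1}d\varsigma\ge1/8$. Since $\varsigma$ annihilates constants, $2\varsigma_+$ and $2\varsigma_-$ are probability measures. Let $U^\pm$ have law $2x^{-1}d\varsigma_\pm(x)$ on the interval, with the remaining mass at $0$. Then $\EE(U^\pm)^j=2\int x^{j-1}d\varsigma_\pm$ for $j\ge1$, which gives the statements about moments. Finally, $\PP(U^+\ne0)-\PP(U^-\ne0)=2\int x^{-1}d\varsigma\ge1/4$.\qed

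\end{document}
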